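# Stable linear embeddings of low-dimensional sets by one-step net arguments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Puy, Davies and Gribonval proved that two random linear maps, one dense and one based on variable density sampling, stably embed a low-dimensional subset of a Hilbert space in $\mathbb{R}^m$. Both of their proofs use chaining. We give short, self-contained proofs with explicit constants. For the sampling map, which is their main result, one net and one finite union bound suffice. For the dense map, one rounding step shows that a suitably weighted distortion is at most a small term plus half of itself.

***Index Terms*—** Restricted isometry property, covering numbers, variable density sampling, self-bounding inequality.

## 1. INTRODUCTION

In compressed sensing, the restricted isometry property (RIP) expresses that few linear measurements can preserve the distances within a signal model. A linear map $L$ from a real Hilbert space $\mathcal H$ to $\mathbb R^m$ has the RIP on $\mathcal M\subset\mathcal H$ with constant $\delta$ if

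$$(1-\delta)\|\boldsymbol x_1-\boldsymbol x_2\|\leqslant\|L(\boldsymbol x_1-\boldsymbol x_2)\|_2\leqslant(1+\delta)\|\boldsymbol x_1-\boldsymbol x_2\| \tag{1}$$

for all $\boldsymbol x_1,\boldsymbol x_2\in\mathcal M$. Puy, Davies and Gribonval [1] obtain such maps by passing from $\mathcal H$ to $\mathbb R^d$ and then either applying a dense random matrix [1, Theorem 4] or sampling coordinates [1, Theorem 6]. Their proofs expand each vector along an infinite sequence of nets, divide the error among the levels, and sum the failure probabilities using two regimes of tail bounds.

We prove both theorems without these steps. The proofs use elementary inequalities only, and quote no result on concentration or on suprema of random processes.

Section 2 fixes the setting. Sections 3 and 4 state the two theorems and compare the proofs with earlier ones. They also record two small corrections that the printed statements require: the radius of the spherical rows, and the form of the sampling bound when the dimension parameter tends to zero. Section 5 explains where the savings come from. The complete proofs are in Appendices A to D.

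*Notations:* $\|\cdot\|$ is the norm of $\mathcal H$, $\|\cdot\|_2$ the Euclidean norm, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Logarithms are natural. Every random supremum below is that of a continuous function on a subset of a Euclidean space, and is therefore measurable.

## 2. THE MODEL $\mathcal M$

### 2.1. Secants and nets

Let $\mathcal M$ have at least two points, and let

$$\mathcal S=\left\{\frac{\boldsymbol x_1-\boldsymbol x_2}{\|\boldsymbol x_1-\boldsymbol x_2\|}\;\middle|\;\boldsymbol x_1,\boldsymbol x_2\in\mathcal M,\ \boldsymbol x_1\neq\boldsymbol x_2\right\}.$$

Property (1) says that $\|L(\boldsymbol y)\|_2\in[1-\delta,1+\delta]$ on $\mathcal S$. An $\alpha$-net of a set $\mathcal A$ is a subset of $\mathcal A$ such that the closed balls of radius $\alpha$ around its points cover $\mathcal A$. We write $N_{\mathcal A}(\alpha)$ for the least size of such a net.

**Assumption 1.** *There are $s>0$ and $\epsilon_0>0$ such that $N_{\mathcal S}(\alpha)\leqslant\alpha^{-s}$ for $0<\alpha<\epsilon_0$.*

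This is the covering bound of [1, Assumption 2]. It holds whenever the upper box-counting dimension of $\mathcal S$ is less than $s$.

### 2.2. Passage to finite dimension

As in [1], we fix $\epsilon\in[0,1)$ and any linear map $P_\epsilon:\mathcal H\to\mathbb R^d$ such that

$$\|P_\epsilon(\boldsymbol x)\|_2\leqslant\|\boldsymbol x\|\quad(\boldsymbol x\in\mathcal H),\qquad\|P_\epsilon(\boldsymbol y)\|_2\geqslant1-\epsilon\quad(\boldsymbol y\in\mathcal S). \tag{2}$$

For $\epsilon>0$, one example is the orthogonal projection onto the span of a finite $\epsilon$-net of $\mathcal S$, written in an orthonormal basis.

Put $\mathcal T=P_\epsilon(\mathcal S)$. Since $P_\epsilon$ does not increase distances, it sends $\alpha$-nets of $\mathcal S$ to $\alpha$-nets of $\mathcal T$. Hence

$$1-\epsilon\leqslant\|x\|_2\leqslant1\quad(x\in\mathcal T),\qquad N_{\mathcal T}(\alpha)\leqslant\alpha^{-s}\quad(0<\alpha<\epsilon_0). \tag{3}$$

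## 3. EMBEDDING WITH A DENSE MATRIX

### 3.1. The embedding theorem

Let $\mathsf A\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, or independent uniform $\pm1/\sqrt m$ entries, or independent rows uniform on the sphere of radius $\sqrt{d/m}$.

In the last case, [1] writes "unit sphere". The radius $\sqrt{d/m}$ is the one its proof uses, and rescaling is necessary: unit rows give $\|\mathsf Ax\|_2=\sqrt m\,|x|$ when $d=1$.

**Theorem 2** ([1, Theorem 4])**.** *Suppose that Assumption 1 and (2) hold. Let $\rho\in(0,1)$, $0<\delta<\min(1,\epsilon_0)$, and*

$$m\geqslant32\,(44/\delta)^2\max\{s\log(44/\delta),\ \log(6/\rho)\}. \tag{4}$$

*Then, with probability at least $1-\rho$, every $\boldsymbol y\in\mathcal S$ satisfies*

$$1-\epsilon-\delta\leqslant\|\mathsf AP_\epsilon(\boldsymbol y)\|_2\leqslant1+\delta.$$

The proof is in Appendix C and rests on the self-bounding inequality of Appendix B. If $\epsilon\leqslant\delta/2$, the theorem applied with $\delta/2$ gives the RIP (1), which is [1, Corollary 5].

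### 3.2. Comparison with known proofs

The proof in [1] adapts the chaining argument of Eftekhari and Wakin [2]. The extended version [3] also uses chaining. Theorem 2 can alternatively be deduced from Dirksen's general embedding theorem [4], or from the matrix deviation inequality [5], together with an entropy integral. Those deductions are short, but the theorems they invoke rest on generic chaining. They also give more, for instance a logarithm that depends on $\epsilon_0$ instead of $\delta$ [3]. We do not reprove such refinements.

Our model is the proof of Baraniuk, Davenport, DeVore and Wakin for subspaces [6]. They name the best constant in the desired upper bound, round to a net, and bound the rounding error by that same constant. This works because the error stays in the subspace. For a general set $\mathcal T$, the error need not be a multiple of a point of $\mathcal T$. It is, however, a *short difference* of points of $\mathcal T$, and rounding both ends of a short difference produces two shorter ones. We therefore apply their idea to differences, measuring the distortion at length $r$ in units of $\sqrt r$.

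## 4. EMBEDDING BY VARIABLE DENSITY SAMPLING

### 4.1. The embedding theorem

Let $p$ be a probability vector on $\{1,\dots,d\}$, and let $\omega_1,\dots,\omega_m$ be independent with law $p$. Define $\mathsf R\in\mathbb R^{m\times d}$ and $\mathsf P\in\mathbb R^{d\times d}$ by

$$(\mathsf Rx)_k=\frac{x_{\omega_k}}{\sqrt{m\|p\|_\infty}},\qquad(\mathsf Px)_i=\sqrt{\frac{p_i}{\|p\|_\infty}}\;x_i.$$

Thus $\mathbb E\|\mathsf Rx\|_2^2=\|\mathsf Px\|_2^2\leqslant\|x\|_2^2$. The loss and the coherence introduced in [1] are

$$\epsilon_p=1-\inf_{x\in\mathcal T}\frac{\|\mathsf Px\|_2}{\|x\|_2},\qquad\mu_p=\|p\|_\infty^{-1/2}\sup_{x\in\mathcal T}\frac{\|x\|_\infty}{\|\mathsf Px\|_2}.$$

We assume $\mu_p<\infty$, since otherwise no $m$ meets the conditions below.

**Theorem 3** ([1, Theorem 6])**.** *Suppose that Assumption 1 and (2) hold. Let $\rho\in(0,1)$, $0<\delta<\min(1,\epsilon_0)$, and*

$$m\geqslant\frac{4\mu_p^2}{\delta^2}\left(s\log\frac{4}{\delta\sqrt{\|p\|_\infty}}+\log\frac2\rho\right). \tag{5}$$

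*Then, with probability at least $1-\rho$, every $\boldsymbol y\in\mathcal S$ satisfies*

$$1-\epsilon-\epsilon_p-\delta\leqslant\|\mathsf RP_\epsilon(\boldsymbol y)\|_2\leqslant1+\delta.$$

The proof is in Appendix D. If $\epsilon,\epsilon_p\leqslant\delta/3$, the theorem applied with $\delta/3$ gives the RIP (1), as in [1, Corollary 7].

### 4.2. Comparison with the known statement and proof

The condition printed in [1] is

$$m\geqslant D_1\max\{s\mu_p^2\delta^{-2},\,s\}\,\log\frac{D_2}{\delta\|p\|_\infty\rho}. \tag{6}$$

For $s\geqslant1$, condition (6) with $D_1=4$ and $D_2=8$ implies (5). Theorem 3 thus contains the printed result, and improves it in that $s$ no longer multiplies $\log(1/\rho)$. For $s<1$, the implication holds with $D_1=4/s$.

A lower bound on $s$ is tacit in (6), and [3] assumes $s\geqslant1$ explicitly. Indeed, no absolute constants make (6) sufficient as $s\to0$. Take $\mathcal H=\mathbb R^2$, $\mathcal M=\{0,e_1\}$, $P_\epsilon=\mathsf{Id}$ and $p=(1/2,1/2)$. Then $\mu_p^2=2$, and every $s>0$ is admissible with $\epsilon_0=2^{-1/s}$. Let $\delta=\rho=4^{-1/s}$, and let $m$ be the least integer satisfying (6). As $s\to0$, we have $m\to\infty$ and $\delta\sqrt m\to c=\sqrt{4D_1\log4}$. The variable $m\|\mathsf Re_1\|_2^2/2$ is binomial with parameters $m$ and $1/2$, so the central limit theorem gives

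$$\mathbb P\{\|\mathsf Re_1\|_2>1+\delta\}\to\mathbb P\{\mathcal N(0,1)>2c\}>0,$$

whereas $\rho\to0$. Condition (5) is valid for every $s>0$. Up to constants, it is implied by the conditions (33)–(35) that the proof in [1] actually reaches.

Combining one net with a deterministic Lipschitz bound is a known method. The closest formulation is that of Keriven and Gribonval [7, Proposition 1]. Versions for sampling operators appear in [8] and in [9, Theorem 2.7], the latter with the fourth power of the supremum norm where (5) has a square. Our observation is that this method already gives the whole of [1, Theorem 6].

## 5. KEY INGREDIENTS OF THE SIMPLIFICATION

For sampling, every realisation of $\mathsf R$ has operator norm at most $\|p\|_\infty^{-1/2}$. Rounding to a net of radius $\delta\sqrt{\|p\|_\infty}/4$ is therefore always harmless. The logarithm of the size of this net is already allowed for in (6). No probabilistic estimate on differences is needed.

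For the dense matrix, the operator norm grows like $\sqrt{d/m}$, so the same argument would put $\log d$ into the bound. We use the operator norm only to see that a certain constant $K$ is finite. One rounding step then gives $K\leqslant8\eta+K/2$, where $\eta$ bounds the distortion of a single vector, and $d$ disappears.

The covering hypothesis is still used at every small scale, and iterating the inequality would unfold it into a chain. Solving it for $K$ removes the need to construct that chain, weight its levels or sum their probabilities. It also treats both sides of the RIP together, and requires only one moment of the distortion.

## 6. CONCLUSION

Each embedding theorem of [1] follows from an estimate for one vector and one rounding step.

Besides [6] and [7], we have used several standard ideas. One-step discretisation of a random process is textbook material [10, Proposition 5.17]. Bounding a maximum by a sum of $q$-th powers is usual in Kolmogorov-type continuity theorems, where it is combined with chaining; see, *e.g.*, [11]. The hypothesis of Lemma 6 is a non-squared form of the Johnson–Lindenstrauss moment property [12]. The estimates of Appendix A are classical and are proved for completeness. The first uses Achlioptas' comparison with Gaussian moments [13], and the second is a square-root form of Chernoff's bound that goes back to Okamoto [14].

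## REFERENCES

[1] G. Puy, M. E. Davies, and R. Gribonval, "Linear embeddings of low-dimensional subsets of a Hilbert space to $\mathbb R^m$," in *Proc. EUSIPCO*, 2015, pp. 469–473.

[2] A. Eftekhari and M. B. Wakin, "New analysis of manifold embeddings and signal recovery from compressive measurements," *arXiv:1306.4748*, 2013.

[3] G. Puy, M. E. Davies, and R. Gribonval, "Recipes for stable linear embeddings from Hilbert spaces to $\mathbb R^m$," *arXiv:1509.06947*, 2015.

[4] S. Dirksen, "Dimensionality reduction with subgaussian matrices: a unified theory," *arXiv:1402.3973*, 2014.

[5] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[6] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, no. 3, pp. 253–263, 2008.

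[7] N. Keriven and R. Gribonval, "Instance optimal decoding and the restricted isometry property," *arXiv:1802.09905*, 2018.

[8] R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin, "Compressive statistical learning with random feature moments," *arXiv:1706.07180*, 2017.

[9] M. Eigel, R. Schneider, and P. Trunschke, "Convergence bounds for empirical nonlinear least-squares," *arXiv:2001.00639*, 2020.

[10] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[11] V. Krätschmer and M. Urusov, "A general Kolmogorov–Chentsov type theorem on general metric spaces with applications to limit theorems for Banach-valued processes," *arXiv:2107.13837*, 2021.

[12] D. M. Kane and J. Nelson, "Sparser Johnson–Lindenstrauss transforms," *J. ACM*, vol. 61, no. 1, 2014.

[13] D. Achlioptas, "Database-friendly random projections," in *Proc. ACM Symp. Principles of Database Systems*, 2001, pp. 274–281.

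[14] M. Okamoto, "Some inequalities relating to the partial sum of binomial probabilities," *Ann. Inst. Statist. Math.*, vol. 10, pp. 29–35, 1958.

## A. CONCENTRATION FOR ONE VECTOR

Lemma 4 is used only for the dense matrix, and Lemma 5 only for sampling.

**Lemma 4.** *Let $\mathsf A$ be as in Section 3.1. For $x\in\mathbb R^d$ and $1\leqslant q\leqslant m/4$,*

$$\big\|\,\|\mathsf Ax\|_2-\|x\|_2\,\big\|_{L^q}\leqslant4\sqrt{q/m}\;\|x\|_2.$$

*Proof.* Let $\|x\|_2=1$, and let $G$ be a standard Gaussian vector in $\mathbb R^d$. The variables $X_i=\sqrt m\,(\mathsf Ax)_i$ are independent, $\mathbb EX_i^2=1$, and for every integer $k\geqslant1$,

$$\mathbb EX_i^{2k}\leqslant\mathbb E\langle G,x\rangle^{2k}=1\cdot3\cdots(2k-1)\leqslant2^{k-1}k!.$$

For Gaussian entries, the first inequality is an equality. For signs, expand the power: only monomials with all exponents even contribute, and even Gaussian moments are at least $1$. For spherical rows, write $G=\|G\|_2\,\theta$ with $\theta$ uniform on the unit sphere and independent of $\|G\|_2$, and use $\mathbb E\|G\|_2^{2k}\geqslant d^k$.

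For $|\lambda|\leqslant1/4$, it follows that

$$\mathbb E\,\mathrm e^{\lambda X_i^2}\leqslant1+\lambda+\tfrac12\sum_{k\geqslant2}(2|\lambda|)^k\leqslant1+\lambda+4\lambda^2\leqslant\mathrm e^{\lambda+4\lambda^2}.$$

Put $Z=\sum_i(X_i^2-1)$ and $\lambda=\sqrt{q/(4m)}\leqslant1/4$. Then $\mathbb E\,\mathrm e^{\lambda|Z|}\leqslant2\mathrm e^{4m\lambda^2}=2\mathrm e^q$. Since $|Z|^q\leqslant(q/(\mathrm e\lambda))^q\,\mathrm e^{\lambda|Z|}$, we get $\|Z\|_{L^q}\leqslant2q/\lambda=4\sqrt{qm}$. Finally, $|\|\mathsf Ax\|_2-1|\leqslant|\|\mathsf Ax\|_2^2-1|=|Z|/m$. □

**Lemma 5.** *If $X$ is a finite sum of independent random variables with values in $[0,1]$, then for every $t>0$,*

$$\mathbb P\big\{|\sqrt X-\sqrt{\mathbb EX}|>t\big\}\leqslant2\mathrm e^{-t^2}.$$

*Proof.* We may assume that $a=\sqrt{\mathbb EX}>0$. By convexity, $\mathrm e^{\lambda u}\leqslant1+u(\mathrm e^\lambda-1)$ for $u\in[0,1]$, so $\mathbb E\,\mathrm e^{\lambda X}\leqslant\exp(a^2(\mathrm e^\lambda-1))$ for all real $\lambda$. Given $b>0$, take $\lambda=\log(b/a)\geqslant1-a/b$. Then

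$$\mathbb E\,\mathrm e^{\lambda(X-b^2)}\leqslant\exp\big(ab-a^2-b^2(1-a/b)\big)=\mathrm e^{-(b-a)^2}.$$

Markov's inequality gives the upper tail with $b=a+t$, and the lower tail with $b=a-t$ if $t<a$. If $t\geqslant a$, the lower tail is empty. □

## B. SELF-BOUNDING ARGUMENT

**Lemma 6.** *Let $s>0$, $0<\eta\leqslant1/16$ and $q\geqslant\max\{1,\,2s\log(1/\eta)\}$. Let $\mathcal T$ be a non-empty subset of the closed unit ball of $\mathbb R^d$ with $N_{\mathcal T}(\alpha)\leqslant\alpha^{-s}$ for $0<\alpha\leqslant\eta$. Let $\mathsf B\in\mathbb R^{m\times d}$ be a random matrix, and put $\Delta(x)=|\|\mathsf Bx\|_2-\|x\|_2|$. If $\|\Delta(x)\|_{L^q}\leqslant\eta\|x\|_2$ for each $x\in\mathbb R^d$, then*

$$\Big\|\sup_{x\in\mathcal T}\Delta(x)\Big\|_{L^q}\leqslant16\eta.$$

*Proof.* For $0<r\leqslant1$, define

$$W(r)=\sup\{\Delta(y-z)\mid y,z\in\mathcal T\cup\{0\},\ \|y-z\|_2\leqslant r\}.$$

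Let $K$ be the least constant such that $\|W(r)\|_{L^q}\leqslant K\sqrt r$ for all such $r$. It is finite, because $W(r)\leqslant r(1+\sum_{i=1}^d\|\mathsf Be_i\|_2)$ and each $\|\mathsf Be_i\|_2\leqslant1+\Delta(e_i)$ is in $L^q$. Taking $z=0$ shows that $\sup_{\mathcal T}\Delta\leqslant W(1)$, so it suffices to prove $K\leqslant16\eta$.

Fix $r\in(0,1]$. Take an $\eta r$-net of $\mathcal T$ with $N\leqslant(\eta r)^{-s}$ points, and adjoin $0$ to it. Given $y,z$ as in the definition of $W(r)$, let $u,v$ be net points nearest to $y,z$. Then $\|u-v\|_2\leqslant r+2\eta r\leqslant9r/8$. For all $x,h\in\mathbb R^d$, the triangle inequality gives

$$\Delta(x+h)\leqslant\Delta(x)+\|\mathsf Bh\|_2+\|h\|_2\leqslant\Delta(x)+\Delta(h)+2\|h\|_2.$$

Applying this twice to $y-z=(u-v)+(y-u)+(v-z)$, we obtain

$$W(r)\leqslant\max_{u,v}\Delta(u-v)+2W(\eta r)+4\eta r, \tag{7}$$

where the maximum is over net points at distance at most $9r/8$.

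Since $\Delta$ is even and $\Delta(0)=0$, at most $N(N+1)/2\leqslant N^2$ pairs matter. Bound the $q$-th power of the maximum by the sum of the $q$-th powers. As $2s/q\leqslant1/\log(1/\eta)\leqslant1/2$, we have $N^{2/q}\leqslant(\eta r)^{-2s/q}\leqslant\mathrm e/\sqrt r$, and so

$$\Big\|\max_{u,v}\Delta(u-v)\Big\|_{L^q}\leqslant N^{2/q}\,\frac{9\eta r}{8}\leqslant4\eta\sqrt r.$$

Taking $L^q$ norms in (7) now gives

$$\|W(r)\|_{L^q}\leqslant4\eta\sqrt r+2K\sqrt{\eta r}+4\eta r\leqslant(8\eta+K/2)\sqrt r.$$

By the minimality of $K$, we have $K\leqslant8\eta+K/2$, that is, $K\leqslant16\eta$. □

## C. PROOF OF THEOREM 2

Put $\eta=\delta/44$ and $q=\max\{2s\log(1/\eta),\,\log(6/\rho)\}>1$. Condition (4) gives $m\geqslant16q/\eta^2$, so $q\leqslant m/4$ and $4\sqrt{q/m}\leqslant\eta$. By Lemma 4 and (3), Lemma 6 applies to $\mathsf B=\mathsf A$. Markov's inequality yields

$$\mathbb P\Big\{\sup_{x\in\mathcal T}\big|\|\mathsf Ax\|_2-\|x\|_2\big|>\delta\Big\}\leqslant(16/44)^q\leqslant\mathrm e^{-q}\leqslant\rho.$$

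Since $1-\epsilon\leqslant\|x\|_2\leqslant1$ on $\mathcal T=P_\epsilon(\mathcal S)$, the theorem follows. □

## D. PROOF OF THEOREM 3

Put $\alpha=\delta\sqrt{\|p\|_\infty}/4<\epsilon_0$. By (3), $\mathcal T$ has an $\alpha$-net with at most $\alpha^{-s}$ points.

For each net point $u$, we have $\|\mathsf Pu\|_2\leqslant1$, hence $\|u\|_\infty^2\leqslant\mu_p^2\|p\|_\infty$. Thus

$$\frac{m}{\mu_p^2}\|\mathsf Ru\|_2^2=\sum_{k=1}^m\frac{u_{\omega_k}^2}{\mu_p^2\|p\|_\infty}$$

is a sum of independent variables in $[0,1]$, with mean $m\|\mathsf Pu\|_2^2/\mu_p^2$. Apply Lemma 5 with $t=\delta\sqrt m/(2\mu_p)$ and take a union bound. All net points satisfy

$$\big|\|\mathsf Ru\|_2-\|\mathsf Pu\|_2\big|\leqslant\delta/2, \tag{8}$$

except with probability at most $2\alpha^{-s}\exp(-m\delta^2/(4\mu_p^2))$. By (5), this is at most $\rho$.

Suppose that (8) holds on the net. Write any $x\in\mathcal T$ as $u+h$, with $u$ in the net and $\|h\|_2\leqslant\alpha$. Whatever indices were drawn,

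$$\|\mathsf Rh\|_2\leqslant\frac{\|h\|_\infty}{\sqrt{\|p\|_\infty}}\leqslant\frac\delta4,\qquad\|\mathsf Ph\|_2\leqslant\|h\|_2\leqslant\frac\delta4.$$

The triangle inequality therefore gives $|\|\mathsf Rx\|_2-\|\mathsf Px\|_2|\leqslant\delta$. By (3) and the definition of $\epsilon_p$,

$$1-\epsilon-\epsilon_p\leqslant(1-\epsilon)(1-\epsilon_p)\leqslant\|\mathsf Px\|_2\leqslant1,$$

and the theorem follows. □
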